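# Limits of the link between PCA and the linked coancestry matrix

Claude

*Autonomous unpublished manuscript*

## Introduction

Lawson et al. (2012, Text S4) showed that, for unlinked markers, the coancestry matrix obtained by chromosome painting is approximately a rescaled PCA matrix. They supported the extension to linked markers by analogy and by simulation. Here we ask how much of the link survives.

Their program fineSTRUCTURE defines populations through expected coancestry. The least one might hope for, therefore, is that populations with different allele frequencies have different expected coancestry. This always holds for unlinked markers. We show that it fails for linked markers, and we find the size of the largest possible failure when the true genealogies are available.

All results concern the expected matrix, for haploid data with $n$ individuals from each of $K$ populations. Write $\Delta$ for the allele frequency difference between two populations, and $\delta$ for the excess of copying within them over copying between them. Unlinked painting gives $\delta\ge 2\Delta^2/K$. In summary:

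**Proposition 1.** For every large $n$ there is a neutral two-population history, depending on $n$, with $F_{ST}>0.016$ at nearly all SNPs, whose Li and Stephens coancestry matrix has exactly the expectation found under panmixia. The loci are independent and non-recombining, the painting uses the correct genetic map, and singletons are removed as in Lawson et al.

**Proposition 2.** Suppose instead that at each site every individual copies its closest relatives in the true genealogy. For $K=2$ we find the exact limit, as $n\to\infty$, of the smallest $\delta$ compatible with given allele frequencies. It is cubic in $\Delta$, so proportionality with PCA is lost.

**Proposition 3.** For this genealogical painting, any $K$ and any genealogy, $\delta\ge \Delta^3/(240K^2)-O_K(n^{-3})$.

**Proposition 4.** For $K\ge3$ the error term is needed. Genealogical painting can give two populations identical expected coancestry while $\Delta$ is of order $1/n$. By Proposition 3, no larger order is possible.

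The painting in Proposition 1 is closely related to the statistic $S_{nn}$ of Hudson (2000). That in Propositions 2–4 is the genealogical nearest neighbour statistic of Kelleher et al. (2019). McVean (2009) gave a genealogical account of PCA.

The closest mathematical results we know concern a fixed distribution and a growing sample. Nearest neighbour two-sample tests are consistent for Euclidean densities (Schilling 1986; Henze 1988), and the $k$-nearest neighbour rule is consistent in a class of spaces that includes ultrametric ones (see Collins et al. 2020). These results give no bound that is uniform over genealogies. Borrowed ideas are credited where they appear.

## Notes on notation

There are $N=Kn$ individuals, indexed by $i,j$. Populations are indexed by $a,b,c$, and we always compare populations 1 and 2. We write $\mathbf 1=(1,\dots,1)$ and $\mathbf s=(1,-1,0,\dots,0)$ in $\mathbb R^K$. Inequalities between vectors are coordinatewise. For an allele with population frequencies $p_1,p_2$, put
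$$p=\frac{p_1+p_2}{2},\qquad \Delta=|p_1-p_2|,\qquad F_{ST}=\frac{\Delta^2}{4p(1-p)}.$$

## Definitions and Initial Assumptions

A *painting* of a site or locus is a matrix $X$, where $X_{ij}$ is the probability that $i$ copies from $j\ne i$. The coancestry matrix is the sum of these matrices along the genome. The *donor matrix* is $P_{ab}=\mathbb E X_{ij}$, for distinct $i$ in population $a$ and $j$ in population $b$. We define
$$\delta=\frac n2\,(P_{11}+P_{22}-P_{12}-P_{21}).$$
Populations 1 and 2 are *confounded* if $P_{1c}=P_{2c}$ and $P_{c1}=P_{c2}$ for every $c$. The donor matrix then treats them as one population, and $\delta=0$.

For $K=2$, define the *score* of a recipient as its probability of copying from its own population minus its probability of copying from the other. If $Q$ is the expected score of a uniformly chosen recipient, then
$$\delta=Q+\tfrac12(P_{11}+P_{22})=Q+O(1/n).\tag{1}$$

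A *population tree* is a finite rooted tree, whose edges are line segments, with a probability measure $\mu_c$ on its points for each population. Each $\mu_c$ has finitely many atoms. An individual from population $c$ *attaches* at a point drawn from $\mu_c$. Its ancestral lineage is private until that point and then follows the tree to the root.

The *clade* $C$ of a point is the set of points at or below it, and its *frequency vector* is $u(C)=(\mu_1(C),\dots,\mu_K(C))$. A mutation at that point has these population frequencies.

The genealogy of any finite population, sampled with replacement, is a population tree with all its mass on the tips. Conversely, a population tree whose points are given ages describes a demographic history. Its edges are ancestral populations so small that lineages in them coalesce at once. Each sampled population is a recent admixture of infinitely large populations that split off at the attachment points.

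We use three assumptions. The first is in force throughout.

**B1. Balanced sampling.** Given the tree, $n\ge2$ individuals from each population attach independently.

**B2. Neutral independent loci.** Loci have the same population tree and independent attachments, with no recombination within a locus. Mutations fall on all lineages at a constant rate, each at a new site.

**B3. Singleton filter.** Sites at which either allele is seen at most once are discarded.

*Li and Stephens painting.* Under B2, the correct map has zero recombination within loci and infinite recombination between them. The model of Li and Stephens (2003) then makes each locus one chunk and gives $X_{ij}\propto\beta^{H_{ij}}$. Here $H_{ij}$ is the Hamming distance over retained sites and $\beta\in[0,1/2]$ is the odds of miscopying, with $\beta=0$ read as a limit.

*Genealogical painting.* Move from the attachment point of $i$ towards the root until the clade contains another individual. Then $i$ copies uniformly from the other individuals in that clade.

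*Unlinked painting.* At a retained SNP with alleles $D_i\in\{0,1\}$ and $m=\sum_iD_i$,
$$X_{ij}=\frac{D_iD_j}{m-1}+\frac{(1-D_i)(1-D_j)}{N-m-1},$$
and discarded sites contribute zero. This case is our benchmark. For distinct $i,i'$ in population 1 and distinct $j,j'$ in population 2,
$$X_{ii'}+X_{jj'}-X_{ij'}-X_{ji'}=(D_i-D_j)(D_{i'}-D_{j'})\Big(\frac1{m-1}+\frac1{N-m-1}\Big).$$
The product of differences vanishes unless $m=2+Z$, where $Z$ counts carriers among the other $N-4$ individuals, and such sites are always retained. Hence
$$\delta=\frac n2\,\Delta^2\;\mathbb E\Big[\frac1{Z+1}+\frac1{N-3-Z}\Big]\ \ge\ \frac{2\Delta^2}{K}.\tag{2}$$
For $K=2$ this tends to $F_{ST}$ as $n\to\infty$.

## S1: Population structure that Li and Stephens painting misses

### Proposition 1: a differentiated history with a panmictic donor matrix

*Assume B1–B3 and $K=2$. For every sufficiently large $n$ and every $\beta\in[0,1/2]$, there are a population tree with ages and a mutation rate such that:*

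*(i) Li and Stephens painting has $P_{ab}=1/(N-1)$ for all $a,b$;*

*(ii) SNPs with $p=1/2$ and $F_{ST}>0.016$ make up all but a fraction $O(1/n)$ of the expected number of retained SNPs.*

**Proof:**

*The history.* Put
$$\alpha=\tfrac13,\qquad \nu=\tfrac1{50},\qquad w=10,\qquad \Lambda=\alpha+\nu+w,\qquad M=\lfloor n/\Lambda\rfloor,$$
and let $\eta\in[1/10,1]$ be a parameter. Two *stems* descend from a root of age $4+n^2$ to two *hubs* of age 4. From each hub, $M$ *spokes* descend to tips of age 1. Each spoke has a *waypoint* at age 3. On the first side of the tree the masses are:

| Point | $\mu_1$ | $\mu_2$ |
|---|---|---|
| hub | $0$ | $\nu/\Lambda$ |
| each waypoint | $\alpha/(\Lambda M)$ | $0$ |
| each tip | $w(1+\eta)/(2\Lambda M)$ | $w(1-\eta)/(2\Lambda M)$ |

The second side is the same with the populations exchanged, so both measures have total mass one. The mutation rate is $n$ per locus per unit time.

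By symmetry $P_{11}=P_{22}$ and $P_{12}=P_{21}$, so (i) is equivalent to $\delta=0$. Since $\delta$ is a polynomial in $\eta$, it suffices to show that it changes sign.

*The donors.* With probability tending to one, all of the following hold, by Poisson tail bounds and the law of large numbers:

- every spoke has between $0.99n$ and $1.01n$ mutations above its waypoint, and at least $1.98n$ below it;
- each stem has at least $n$ mutations;
- each hub holds at least two individuals.

On this event, a mutation on the tree is retained exactly when at least two individuals attach below it. Mutations on private lineages are never retained.

Call an individual a *stray* if it is alone on its spoke. A stray has the same filtered haplotype as the individuals at its hub. Everyone other than that hub's individuals and strays differs from this haplotype at $0.99n$ or more sites. We need two kinds of recipient.

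(a) A recipient sharing a tip with others is at distance zero from them, and at distance at least $1.98n$ from everyone else.

(b) Suppose a recipient is alone at a waypoint, and the tip below holds at least two individuals. It is at distance $H\le1.01n$ from the hub haplotype. It is at distance at least $1.98n$ from the individuals at its tip, and at least $H+0.99n$ from all others.

Thus, up to a probability of at most $N2^{-0.97n}$, a recipient of kind (a) copies uniformly from its own tip. A recipient of kind (b) copies uniformly from the hub individuals and strays of its side.

*The scores.* Fix $\eta$ and let $n\to\infty$. By symmetry, consider a uniformly chosen recipient conditioned to lie on the first side. It is at a tip, a waypoint or the hub with probabilities $w/\Lambda$, $\alpha/\Lambda$ and $\nu/\Lambda$.

Given its position and population, the numbers of other individuals from each population at finitely many tips and waypoints converge to independent Poisson variables. Their total mean is $w$ at a tip and $\alpha$ at a waypoint. Applying this to pairs of spokes and using Chebyshev's inequality, the number of strays on the side, divided by $M$, converges in probability to
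$$\sigma=(\alpha+w)e^{-\alpha-w}<0.0004.$$
The number of hub individuals divided by $M$ converges in probability to $\nu$.

A recipient at a tip is of kind (a) with limiting probability $1-e^{-w}$. Code the two populations as $\pm1$. In the limit the recipient and donor have independent signs of mean $\eta$, so the expected score is $\eta^2$.

A recipient at a waypoint belongs to population 1. It is of kind (b) with limiting probability
$$q=e^{-\alpha}\big(1-(1+w)e^{-w}\big)>0.716.$$
All hub individuals belong to population 2. Its limiting score is then at most $-g$, where $g=(\nu-\sigma)/(\nu+\sigma)>0.96$.

All remaining scores lie in $[-1,1]$. By (1),
$$\limsup_{n\to\infty}\Lambda\delta\ \le\ w(\eta^2+e^{-w})+\nu+\alpha\big(1-q(1+g)\big)\ <\ 10\eta^2-0.11,$$
which is negative at $\eta=1/10$. At $\eta=1$,
$$\liminf_{n\to\infty}\Lambda\delta\ \ge\ w(1-2e^{-w})-\alpha-\nu\ >\ 0.$$
Both estimates are uniform in $\beta$. For large $n$, some $\eta\in(1/10,1)$ therefore gives $\delta=0$.

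*The SNPs.* A mutation on a stem has $p=1/2$ and
$$\Delta=(\alpha-\nu+w\eta)/\Lambda>0.1268,$$
so $F_{ST}=\Delta^2>0.016$. It is retained with probability tending to one. The stems have total length $2n^2$ and the spokes have total length $6M=O(n)$, which proves (ii). ∎

### Discussion of Proposition 1:

As the number of loci grows, the linked coancestry matrix per locus converges almost surely to a constant off the diagonal. On the same data, by (2), unlinked painting has $\delta>0.016$ at nearly every SNP. Using linkage has removed the structure from the parameter that fineSTRUCTURE estimates. We make no claim that the fluctuations of the matrix are uninformative.

The extreme population sizes are not essential for exact confounding. Replace infinite sizes by $S$ and vanishing sizes by $1/S$. For fixed $n$, the law of the mutation counts on each subset of the sample converges to the one above as $S\to\infty$. The strict signs at $\eta=1/10$ and $\eta=1$ persist, as does the symmetry. So (i) also occurs in an ordinary structured coalescent.

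The example is a worst case, with a number of ancestral populations proportional to $n$. It uses B3, and we do not know whether a neutral example of this strength exists when singletons are kept. The device of rare points at internal vertices that attract nearest neighbours goes back to an example of Preiss, described by Collins et al. (2020). Here the filter makes that geometry possible under a molecular clock.

## S2: Painting with the true genealogy

From now on the painting is genealogical. Our lower bounds hold for each population tree separately. They can therefore be averaged over random trees and over sites, with any weights that do not depend on the sample, whatever the demography, selection or recombination. On a recombining chromosome this average measures the amount of genome copied, and we make no claim about the number of chunks.

In proving lower bounds we may assume that all mass is on the tips. To see this, cut the edges at the atoms, at the top of the clade of interest, and at enough further points that every open segment has small mass. Move the mass of each open segment to a new tip attached at its midpoint. Spread each atom that is not a tip over many new tips attached at that atom. The painting is unchanged unless two individuals share a new tip, which has arbitrarily small probability.

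By continuity, we may also assume $\mu_c(x)>0$ for all tips $x$ and all $c$. We suppress vertices with a single child.

For $v\in[0,1)^K$ define
$$\xi_c=-\log(1-v_c),\qquad \Pi(v)=\prod_c(1-v_c)^n,\qquad y(v)=\frac{\xi_1-\xi_2}2,\qquad \ell(v)=\sum_c\kappa_c\xi_c,$$
where $\kappa_1=\kappa_2=\kappa=1-\frac1{2n}$ and $\kappa_c=1$ otherwise. Put $\ell(\mathbf 1)=\infty$.

For a tip $x$, list the clades containing it as $C_1\subset\dots\subset C_r$, and put $C_0=\emptyset$. Let $\gamma_x$ be the polygonal path from $0$ to $\mathbf 1$ through the points $u(C_k)$. Along this path $\ell$ increases strictly from $0$ to $\infty$. Let $v_x(h)$ be the point where $\ell=h$.

### First preliminary to Propositions 2 and 3: an integral formula

*We have*
$$\delta=n^2\int_0^\infty T(h)\,e^{-nh}\,dh,\qquad T(h)=\sum_x\Big[\mu_1(x)\big(e^{y(v_x(h))}-1\big)+\mu_2(x)\big(e^{-y(v_x(h))}-1\big)\Big].\tag{3}$$
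*In particular $T(h)\ge-2$.*

**Proof:**

Place the recipient at $x$. Give each other individual in $C_k\setminus C_{k-1}$ an independent key, uniform on $[k-1,k]$. The individual with the smallest key has the law of the donor. The distribution functions of the keys in the $K$ populations trace out $\gamma_x$, so
$$P_{ab}=\sum_x\mu_a(x)\int_{\gamma_x}\frac{\Pi(v)}{(1-v_a)(1-v_b)}\,dv_b=\sum_x\mu_a(x)\int_{\gamma_x}\frac{\Pi(v)}{1-v_a}\,d\xi_b.$$
Since $\Pi(v)/(1-v_1)=e^{-n\ell+y}$, integration by parts gives
$$P_{11}-P_{12}=2\sum_x\mu_1(x)\int_{\gamma_x}e^{-n\ell}\,d(e^y)=2n\sum_x\mu_1(x)\int_0^\infty\big(e^{y(v_x(h))}-1\big)e^{-nh}\,dh.$$
The boundary terms vanish because $y(0)=0$ and $n\ge2$. Adding the corresponding formula for $P_{22}-P_{21}$ proves (3). ∎

### Second preliminary to Propositions 2 and 3: comparison with convex functions

Call $\Phi:(0,\infty)^K\to\mathbb R$ *admissible at level $h$* if it is differentiable, convex and homogeneous of degree one, and
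$$\nabla\Phi(v)\le y(v)\,\mathbf s\quad\text{whenever }\ell(v)=h.$$

*If $\Phi_+$ and $\Phi_-$ are admissible at level $h$, then $T(h)\ge\Phi_-(\mathbf 1)$. For every clade $C$ with $\ell(u(C))\ge h$,*
$$T(h)\ \ge\ \Phi_-(\mathbf 1)+\Phi_+(u(C))-\Phi_-(u(C)).\tag{4}$$

**Proof:**

Put
$$S(C)=\sum_{x\in C}y(v_x(h))\,\big(\mu_1(x)-\mu_2(x)\big).$$
Since $e^t-1\ge t$, we have $T(h)\ge S(\Omega)$, where $\Omega$ is the whole tree.

Let $\Phi$ be admissible. By convexity and homogeneity, $u\cdot\nabla\Phi(v)\le\Phi(u)$, with equality when $u$ is proportional to $v$. Call $C$ *heavy* if $\ell(u(C))\ge h$, and put $E(C)=S(C)-\Phi(u(C))$.

If $C=\{x\}$ is a heavy tip, then $v_x(h)$ is proportional to $u(C)$, so $E(C)\ge0$.

Now let $C$ be heavy, with a child $B$ that is not heavy. All $x\in B$ have the same point
$$v_x(h)=v=(1-t)\,u(B)+t\,u(C),\qquad 0<t\le1.$$
The vector $f=\nabla\Phi(v)-\nabla\Phi(u(C))$ satisfies $v\cdot f\ge0\ge u(C)\cdot f$, and vanishes if $t=1$. Hence $u(B)\cdot f\ge0$, and
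$$S(B)\ge u(B)\cdot\nabla\Phi(v)\ge u(B)\cdot\nabla\Phi(u(C)).$$
For a heavy child $B$ we have instead
$$S(B)=E(B)+\Phi(u(B))\ge E(B)+u(B)\cdot\nabla\Phi(u(C)).$$
Summing over the children shows that $E(C)$ is at least the sum of $E(B)$ over the heavy children.

By induction, $E$ is nonnegative on heavy clades and does not decrease towards the root. This gives the first claim. Writing $E_\pm$ for the functions belonging to $\Phi_\pm$, the second follows from $E_-(\Omega)\ge E_-(C)\ge E_-(C)-E_+(C)$. ∎

The induction is a tree version of the "be the leader" argument in online learning (see Kalai and Vempala 2005). Using different functions inside and outside $C$ is what gives a quantitative bound.

### Proposition 2: the sharp bound for two populations

*Let $K=2$. For $p_1\ge p_2$ define*
$$\Gamma(p_1,p_2)=\Delta-p_1\log\frac{p_1}{p}+p_2\log\frac{p_2}{p}=p\int_0^{\Delta/(2p)}\log\frac1{1-t^2}\,dt\ \ge\ \frac{\Delta^3}{24p^2},$$
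*and extend $\Gamma$ by symmetry and continuity. If a population tree has a clade with frequencies $(p_1,p_2)$, then for every $n\ge2$ genealogical painting satisfies*
$$\delta\ \ge\ \lambda_n(p)\,\Gamma(p_1,p_2),\qquad \lambda_n(p)=n^2\int_0^p(1-e^{-h})\,e^{-nh}\,dh.$$
*The factor $\lambda_n(p)$ tends to one as $np\to\infty$. Conversely, for each $(p_1,p_2)$ there is a single tree with such a clade for which $\delta\to\Gamma(p_1,p_2)$ as $n\to\infty$.*

**Proof:**

Take $p_1\ge p_2$ and $p>0$; the case $p=0$ follows by using any other clade. Write $z(u)=(u_1-u_2)/(u_1+u_2)$.

Fix $h$ and put $\rho=e^{-h/(2\kappa)}$. The curve $\ell=h$ is given by $v_1=1-\rho e^{-y}$ and $v_2=1-\rho e^{y}$, for $|y|<\log(1/\rho)$. Along it,
$$z=\frac{\rho\sinh y}{1-\rho\cosh y},\qquad 0<\frac{dz}{dy}=\frac{\rho(\cosh y-\rho)}{(1-\rho\cosh y)^2}\le\frac2{1-\rho^2},$$
because $\cosh y\le(\rho+\rho^{-1})/2$. Thus $y=Y(z)$ on this curve, where $Y(0)=0$ and $Y'\ge(1-\rho^2)/2$ on $(-1,1)$.

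Define
$$\Phi_\pm(u)=\int_0^{z(u)}\frac{(u_1-u_2)-t(u_1+u_2)}{1\mp t}\,Y'(t)\,dt.$$
The integrand is positive for $t<z(u)$ and negative for $t>z(u)$, so $z(u)$ is the upper limit that maximises the integral. Each $\Phi_\pm$ is therefore a maximum of linear functions, and so is convex and homogeneous. The gradients are
$$\nabla\Phi_+=Y(z)\,\mathbf s-\Big(0,\ \int_0^z\frac{2t\,Y'(t)}{1-t}\,dt\Big),\qquad \nabla\Phi_-=Y(z)\,\mathbf s-\Big(\int_0^z\frac{2t\,Y'(t)}{1+t}\,dt,\ 0\Big).$$
Both integrals are nonnegative for either sign of $z$, so both functions are admissible.

We have $\Phi_-(\mathbf 1)=0$. At $u=(p_1,p_2)$, with $\zeta=\Delta/(2p)$,
$$\Phi_+(u)-\Phi_-(u)=2p\int_0^\zeta(\zeta-t)\frac{2t}{1-t^2}\,Y'(t)\,dt\ \ge\ (1-\rho^2)\,\Gamma\ \ge\ (1-e^{-h})\,\Gamma.$$
Also $\ell(u)\ge2\kappa p\ge p$. By the second preliminary, $T(h)\ge(1-e^{-h})\Gamma$ for $h\le p$, and $T(h)\ge0$ for all $h$. Substitution in (3) proves the bound. The limit of $\lambda_n(p)$ follows from
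$$\frac n{n+1}-(1+np)e^{-np}\le\lambda_n(p)\le1.$$

For the converse, take a single edge with atomless measures. Choose them so that, from tip to root, the frequency vector follows the polygon
$$(0,0)\to(p_2,p_2)\to(p_1,p_2)\to(p_1,p_1)\to(1,1).$$
By the law of large numbers, a recipient attached at frequency vector $v\ne0$ copies from population 1 with limiting probability $v_1/(v_1+v_2)$. By (1) and bounded convergence,
$$\delta\to\frac12\int z(v)\,d(v_1-v_2)=\frac12\int_{p_2}^{p_1}\Big(\frac{t-p_2}{t+p_2}-\frac{p_1-t}{p_1+t}\Big)dt=\Gamma(p_1,p_2).\qquad∎$$

### Discussion of Proposition 2:

In the extremal tree we may insert a long massless stretch at $(p_1,p_2)$. This leaves the painting unchanged, and under B2 it gives nearly all non-private mutations those frequencies. For $p=1/2$, large $n$ and small $F_{ST}$, unlinked painting then has $\delta\approx F_{ST}$, while genealogical painting has $\delta\approx F_{ST}^{3/2}/6$. Neither the exponent nor the constant in the lower bound can be improved.

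## S3: The resolution of genealogical painting with several populations

Further populations change the picture, because their members compete as donors.

### Proposition 3: a lower bound for any number of populations

*For each $K\ge2$ there is a constant $A_K$ with the following property. If a population tree has a clade whose frequencies in populations 1 and 2 differ by $\Delta$, then for every $n\ge2$ genealogical painting satisfies*
$$\delta\ \ge\ \frac{\Delta^3}{240K^2}-\frac{A_K}{n^3}.$$

**Proof:**

*The level set.* Let $\Sigma$ be the closed probability simplex in $\mathbb R^K$. For $\omega\in\Sigma$, put $z=\omega_1-\omega_2$. The point in direction $\omega$ with $\ell=h$ is $v=h\theta\omega$, where
$$\sum_c\kappa_c\,\theta\omega_c\,\psi(h\theta\omega_c)=1,\qquad \psi(t)=-t^{-1}\log(1-t),\quad\psi(0)=1.$$
At $h=1/n=0$ this equation reads $\theta=1$. By the implicit function theorem and compactness, $\theta$ is smooth in $(\omega,h,1/n)$ near $\Sigma\times\{(0,0)\}$. Moreover
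$$y(v)=\frac h2\,z\,k(\omega),\qquad k(\omega)=\int_0^1\frac{\theta\,dt}{1-h\theta\,(t\omega_1+(1-t)\omega_2)},$$
and $k\equiv1$ at $h=1/n=0$.

Hence there are constants $A,h_0>0$, depending only on $K$, such that whenever $h\le h_0$ and $1/n\le h_0$,
$$|k-1|,\ \|Dk\|,\ \|D^2k\|\ \le\ \varepsilon:=A\,(h+1/n)\ \le\ \tfrac1{100}\quad\text{on }\Sigma.$$
Here derivatives are taken along $\Sigma$, with Euclidean operator norms.

*Two functions.* Put $\tau=100\varepsilon$ and
$$\chi(z)=\frac{\tau^2z^2}{2(z^2+\tau^2)},\qquad\text{so that}\qquad \chi'(z)=\frac{\tau^4z}{(z^2+\tau^2)^2}.$$
Direct calculation gives
$$0\le\chi\le\tfrac12\min(z^2,\tau^2),\qquad|\chi'|\le\min(|z|,\tau),\qquad|\chi''|\le1,\qquad|z-\chi'|\le2z^2/\tau.$$
Define
$$\varphi_\pm(\omega)=\Big(\frac{z^2}2\pm\frac{z^3}{20}\Big)+\chi(z)\big(k(\omega)-1\big)+\tau^3\big(\|\omega\|^2-2\big),$$
$$\Phi_\pm(u)=\frac h2\,m\,\varphi_\pm(u/m),\qquad m=\sum_cu_c.$$

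*Convexity.* Take a unit direction along $\Sigma$, in which $z$ changes at rate $\dot z$. The second derivative of $\varphi_\pm$ in this direction is at least
$$(0.7-\varepsilon)\dot z^2-2\tau\varepsilon|\dot z|-\tfrac12\tau^2\varepsilon+2\tau^3\ \ge\ -2\tau^2\varepsilon^2-\tfrac12\tau^2\varepsilon+2\tau^3\ >\ 0.$$
So $\varphi_\pm$ is convex, and hence so is the homogeneous function $\Phi_\pm$.

*Gradients.* With $\mathbf b_c$ the $c$th unit vector,
$$\partial_c\Phi_\pm=\frac h2\big(\varphi_\pm+D\varphi_\pm[\mathbf b_c-\omega]\big),\qquad Dz[\mathbf b_c-\omega]=s_c-z.$$
We bound the contributions of the three terms of $\varphi_\pm$ to the expression in parentheses. The first contributes
$$s_cz-\frac{z^2}2\pm\Big(\frac{3s_cz^2}{20}-\frac{z^3}{10}\Big)\ \le\ s_cz-\frac{z^2}4.$$
The second contributes
$$(k-1)\big(\chi+\chi'(s_c-z)\big)+\chi\,Dk[\mathbf b_c-\omega]\ \le\ s_cz(k-1)+\Big(\frac{2\varepsilon}\tau+3\varepsilon\Big)z^2\ \le\ s_cz(k-1)+\frac{z^2}{20}.$$
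The third contributes $\tau^3(2\omega_c-\|\omega\|^2-2)\le0$. The total is at most $s_czk$, so $\Phi_\pm$ are admissible.

*Integration.* Let $C$ be the given clade, and assume by symmetry that $\mu_1(C)\ge\mu_2(C)$. With $m=\sum_c\mu_c(C)\le K$,
$$\Phi_-(\mathbf 1)\ge-Kh\tau^3,\qquad \Phi_+(u(C))-\Phi_-(u(C))=\frac{h\Delta^3}{20m^2}\ge\frac{h\Delta^3}{20K^2}.$$
Suppose that $n\ge1/h_0$ and $\Delta\ge1/n$. Then $\ell(u(C))\ge\kappa\Delta\ge1/(2n)$. In (3), use (4) for $h\le1/(2n)$, the bound $T\ge\Phi_-(\mathbf 1)$ for the remaining $h\le h_0$, and $T\ge-2$ beyond. This gives
$$\delta\ \ge\ \frac{\Delta^3}{20K^2}\int_0^{1/2}te^{-t}\,dt-K(100A)^3n^2\int_0^\infty h\,(h+1/n)^3e^{-nh}\,dh-2ne^{-nh_0}.$$
The first integral exceeds $1/12$, and the last two terms are $O_K(n^{-3})$.

If $\Delta<1/n$, the same inequality holds without its first term, and increasing $A_K$ by one gives the claim. If $n<1/h_0$, use $\delta\ge-2n$ from (3) and increase $A_K$ again. ∎

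### Proposition 4: exact confounding at frequency differences of order 1/n

*There is a constant $c_0>0$ such that, for each $K\ge3$ and all sufficiently large $n$, some population tree has a clade with $\Delta\ge c_0/n$ while genealogical painting confounds populations 1 and 2. Under B2, ages can be chosen so that all but an arbitrarily small fraction of non-private mutations have this $\Delta$, with $p\in[1/4,1/3]$.*

**Proof:**

Let $0<d\le1/12$. We write masses for populations 1, 2 and 3 as triples. Build a fork with two arms and a stem, as follows.

- The first arm ends in a tip of mass $(\frac14,\frac14,0)$. Its lower half carries mass $2d$ of population 1, spread uniformly.
- The second arm ends in a tip of mass $(0,0,\frac14)$. It carries mass $d$ of population 1, spread uniformly.
- The stem, above the junction of the arms, carries mass $3d$ of population 2, spread uniformly.

Join to the root this fork, a copy of it with populations 1 and 2 exchanged, and one further tip. That tip carries the remaining mass $(\frac12-6d,\frac12-6d,\frac12)$ and the whole of populations $4,\dots,K$. By symmetry, populations 1 and 2 are confounded exactly when $\delta=0$.

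Condition on a recipient attaching at a point with frequency vector $v$. Some coordinate of $v$ is at least $1/4$. Except with probability at most $(3/4)^{n-1}$, the recipient therefore copies from within that clade.

We use the identity $\mathbb E(1+Z)^{-1}=\int_0^1\mathbb E(1-t)^Z\,dt$, with $Z$ the number of competing donors in the clade. For a recipient from population $a$, the probability that a given member of population $b$ lies in the clade and is copied is
$$v_b\int_0^1\frac{\Pi(tv)}{(1-tv_a)(1-tv_b)}\,dt.$$
Up to exponentially small errors, a recipient from population 1 thus contributes $(v_1-v_2)I_1(v)$ to $P_{11}-P_{12}$. One from population 2 contributes $(v_2-v_1)I_2(v)$ to $P_{22}-P_{21}$. Here
$$I_a(v)=\int_0^1\frac{\Pi(tv)}{(1-tv_a)(1-tv_1)(1-tv_2)}\,dt.$$

Every tip has $v_1=v_2$, so these contributions vanish at the tips. Up to exponentially small errors,
$$I_1(\tfrac14,\tfrac14,0)=\frac4{2n-2},\qquad I_1(0,0,\tfrac14)=\frac4{n+1},\qquad I_2(\tfrac14,\tfrac14,\tfrac14)=\frac4{3n-2}.$$
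On the first arm, second arm and stem respectively, each coordinate of $v$ exceeds that of the corresponding vector above by between $0$ and $3d$. Wherever some coordinate is at least $1/4$,
$$|\partial_cI_a|\le n\int_0^1t\,(1-t/4)^{n-3}\,dt=O(1/n).$$
The three values are therefore accurate to $O(d/n)$ along their edges.

The frequency differences, integrated against the mass on the three edges, give $2d^2$, $d^2/2$ and $-9d^2/2$. Adding the two forks and multiplying by $n/2$,
$$\delta=2nd^2\Big(\frac2{n-1}+\frac1{n+1}-\frac9{3n-2}\Big)+O(d^3)+O\big(n(3/4)^n\big),$$
with absolute implied constants. The expression in parentheses equals
$$-\frac{3n-7}{(n^2-1)(3n-2)}=-\frac{1+o(1)}{n^2}.$$
Hence $\delta<0$ at $d=c_0/n$, for a small absolute constant $c_0$ and all large $n$.

Points in the upper half of the first arm have frequency vector $(\frac14+2d,\frac14,0)$, so $\Delta=2d$. At $d=1/12$, Proposition 3 gives $\delta>0$ for large $n$. By continuity, $\delta=0$ for some $d\in(c_0/n,1/12)$.

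Finally, the painting does not depend on ages, and tips may have different ages. We can thus let the upper halves of the two first arms make up nearly all of the length of the tree. ∎

### Corollary 1: the resolution limit

*Consider all random population trees, each with a marked clade, whose averaged genealogical donor matrix confounds populations 1 and 2. Let $\Delta^*$ be the supremum over these models of $(\mathbb E\Delta^2)^{1/2}$ for the marked clade. For $K=2$ we have $\Delta^*=0$. For each $K\ge3$ and all large $n$,*
$$\frac{c_0}{n}\ \le\ \Delta^*\ \le\ \frac{(240K^2A_K)^{1/3}}{n}.$$

**Proof:**

Confounding gives $\mathbb E\delta=0$. For $K=2$, the bound in Proposition 2 is nonnegative, and is positive whenever $\Delta>0$. For $K\ge3$, average Proposition 3 and use $\mathbb E\Delta^3\ge(\mathbb E\Delta^2)^{3/2}$. The lower bound is Proposition 4. ∎

### Discussion of Propositions 3 and 4:

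With three or more populations, even an error-free painting of an unlimited genome can merge, in the donor matrix, two populations with $F_{ST}$ of order $n^{-2}$ at common SNPs. By (2), the unlinked matrix never does so. The failure of genealogical painting is nevertheless confined to that scale, whereas the failure in Proposition 1 occurs at an $F_{ST}$ that does not shrink with $n$.

The proofs of Propositions 2 and 3 use only that clades are nested. Fix a list of SNPs in advance, and let each individual copy uniformly from those with the longest exact match that starts at a given SNP and extends to the right. Such matches can be found with the method of Durbin (2014). This is genealogical painting on the prefix tree of the haplotypes, in which each allele of the given SNP is a clade. Both lower bounds therefore hold, at every SNP, for a linked painting that can be computed without knowing the genealogy.

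## References

Collins B, Kumari S, Pestov VG (2020). Universal consistency of the k-NN rule in metric spaces and Nagata dimension. *ESAIM Probab. Stat.* 24; arXiv:2003.00894.

Durbin R (2014). Efficient haplotype matching and storage using the positional Burrows–Wheeler transform (PBWT). *Bioinformatics* 30: 1266–1272.

Henze N (1988). A multivariate two-sample test based on the number of nearest neighbor type coincidences. *Ann. Statist.* 16: 772–783.

Hudson RR (2000). A new statistic for detecting genetic differentiation. *Genetics* 155: 2011–2014.

Kalai A, Vempala S (2005). Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71: 291–307.

Kelleher J, Wong Y, Wohns AW, Fadil C, Albers PK, McVean G (2019). Inferring whole-genome histories in large population datasets. *Nat. Genet.* 51: 1330–1338.

Lawson DJ, Hellenthal G, Myers S, Falush D (2012). Inference of population structure using dense haplotype data. *PLoS Genet.* 8: e1002453.

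Li N, Stephens M (2003). Modeling linkage disequilibrium and identifying recombination hotspots using single-nucleotide polymorphism data. *Genetics* 165: 2213–2233.

McVean G (2009). A genealogical interpretation of principal components analysis. *PLoS Genet.* 5: e1000686.

Schilling MF (1986). Multivariate two-sample tests based on nearest neighbors. *J. Amer. Statist. Assoc.* 81: 799–806.
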